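# Gap-Dependent Unsupervised Exploration under Linear Bellman Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unsupervised reinforcement learning (RL), an agent explores without rewards and later plans for a reward it has never seen. In tabular problems, a sub-optimality gap $\rho$ lowers the cost of exploration from order $1/\epsilon^2$ to order $1/(\rho\epsilon)$ episodes. We prove the same acceleration under linear Bellman completeness, with arbitrary state spaces, stochastic transitions and no reachability condition. Our algorithm runs in polynomial time, is not told the gap, and serves all linear rewards with one dataset. Its dependence on $\rho$ and $\epsilon$ is optimal up to logarithms. This holds even though no algorithm can make the usual exploration bonus decay at the corresponding rate. We also show that the acceleration fails for nonlinear complete classes: with a constant gap, unsupervised RL can require $\Omega(1/\epsilon^2)$ episodes where supervised RL needs $O(1/\epsilon)$. Finally, we obtain polylogarithmic regret in polynomial time for supervised RL under linear Bellman completeness.

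## 1 INTRODUCTION

Unsupervised exploration separates data collection from the choice of task (Jin et al., 2020; Zhang et al., 2020). In the worst case, accuracy $\epsilon$ costs order $1/\epsilon^2$ episodes. Wu, Braverman and Yang (2022) showed that tasks with a gap $\rho$ are cheaper. In a tabular Markov decision process (MDP) they cost order $1/(\rho\epsilon)$ episodes, and this order is necessary.

Their bound grows with the number of states, so large problems call for function approximation. The standard condition under which linear value iteration is well specified is *linear Bellman completeness*: the Bellman backup of every linear $Q$-function is linear. It includes tabular and linear MDPs. Even with visible rewards and at the rate $1/\epsilon^2$, polynomial-time learning under this condition was achieved only recently (Golowich and Moitra, 2024a; Fan, 2026).

**An Example.** Suppose one action leads with probability $q$ to a state whose actions have features $\pm1$, and otherwise to a state with feature $0$. Suppose another action leads surely to a state with features $\pm q$. The linear function with coefficient $\theta$ has backup $q|\theta|$ in both cases. Complete features therefore need not distinguish the two actions, and the agent may have no way to find the rare state.

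**Open Problem.** Gap-dependent analyses usually show that poorly explored states are reached with probability about $1/K$ after $K$ episodes. The example breaks this argument (Remark 2). We ask:

*Does a gap still accelerate unsupervised RL when only Bellman completeness is available?*

**A Case Study on Contextual Bandits.** Let $g(x)$ be the sub-optimality of the learned action in context $x$. Regression gives $\mathbb E g^2\lesssim 1/K$, ignoring dimensions. A gap forces $g\le g^2/\rho$, so $\mathbb Eg\lesssim 1/(\rho K)$. In an MDP, this controls $g$ only under the exploration policies. We must transfer the bound to a policy chosen after exploration, while losing only $1/K$ additively.

**Our Contributions.**

- We give a polynomial-time algorithm whose planning error is $\min\{1/\sqrt K,\,1/(\rho K)\}$ times a polynomial in the problem parameters (Theorem 1). To our knowledge, this fast rate was not known under linear Bellman completeness without further assumptions, even with visible rewards and unlimited computation.
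- For nonlinear complete classes, we prove a quadratic separation between unsupervised and supervised RL (Theorem 2).
- For supervised RL under linear Bellman completeness, we obtain polylogarithmic regret in polynomial time (Theorem 3).

**Notations.** The symbol $\lesssim$ hides absolute constants. We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_\Lambda^2=w^\top\Lambda w$, and $e_i$ for the standard basis vectors. The policy $\pi\circ_h\pi'$ follows $\pi$ through step $h$ and $\pi'$ afterwards.

## 2 PROBLEM SETUP

**Finite-Horizon MDP.** The MDP has a measurable state space, $A<\infty$ actions and unknown transitions that may depend on the step. Steps are $0,1,\dots,H$. Known features $\phi_h(x,a)\in\mathbb R^d$ satisfy $\|\phi_h\|\le1$. Step $0$ only draws the initial state: it has one state, one action, feature $e_1$ and no reward. Inside expectations, $\phi_h$ means $\phi_h(x_h,a_h)$. A function of $(x,a)$ at step $h$ is *linear* if it equals $\langle\phi_h,w\rangle$ for some $w$. Its *coefficient* is the shortest such $w$.

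**Linear Bellman Completeness.** We use the two assumptions of Golowich and Moitra (2024a). Let $m_h(x,\theta)=\max_a\langle\phi_h(x,a),\theta\rangle$.

*Assumption 1.* For all $h<H$ and $\theta$, the function $\mathbb E[m_{h+1}(x_{h+1},\theta)\mid x_h=x,a_h=a]$ is linear.

*Assumption 2.* For a known $B\ge1$, the coefficient of every linear function $f$ has norm at most $B\|f\|_\infty$.

Let $\psi_h(x,\theta)$ be the lexicographically largest feature vector attaining $m_h(x,\theta)$. The *greedy policy* for $(\theta_h)$ takes an action with feature $\psi_h(x,\theta_h)$.

**Sub-Optimality Gap.** A *linear reward* is $r_h=\langle\phi_h,\theta^r_h\rangle$ with $|r_h|\le1$ and $\|\theta_h^r\|\le B$. Let $V^\pi$ and $V^*$ denote values from step $0$, and set $\mathrm{gap}_h(x,a)=V_h^*(x)-Q_h^*(x,a)$. The reward *has gap* $\rho\in(0,1]$ if every nonzero $\mathrm{gap}_h(x,a)$ is at least $\rho$. More generally, define
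$$\mu_r(\tau)=\sup_{\pi,h}\ \mathbb P_\pi\{\exists a:\ 0<\mathrm{gap}_h(x_h,a)<\tau\}.$$

**Gap-Dependent Unsupervised RL.** The agent runs at most $K$ episodes without rewards. It then receives $(\theta_h^r)$ and must return a policy without further interaction. Our upper bound allows the reward to depend on the data. Our lower bound holds even for a reward fixed in advance.

## 3 AN EFFICIENT ALGORITHM

Exploration calls one subroutine twice. The first call measures coverage in $L_1$, and the second in $L_2$. Given a confidence level $\delta$, set
$$\iota=\log\frac{8dHBK}{\delta},\qquad L=dHB\iota,\qquad n=\Big\lfloor\frac{K}{C_0L^4}\Big\rfloor,\qquad \kappa=\frac{c_0}{L^{8}},\qquad \eta=\frac{\kappa}{d^2}.$$
For $p\in\{1,2\}$, define a fine scale and a coarse scale:
$$\ell_p=\Big(\frac{C_1d\iota}{\eta^2n}\Big)^{1/p},\qquad \sigma_p=\frac{\ell_p}{\kappa}.$$
Here $c_0\le1/10$ is a small absolute constant and $C_0,C_1,C_2$ are large ones. A *batch* consists of $n$ fresh episodes. We assume $n\ge1$ and $\ell_1\le1$, since otherwise every policy satisfies Theorem 1.

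**Algorithm 1: Cover$(p,\Pi_0)$.** Write $\ell=\ell_p$ and $\sigma=\sigma_p$. Maintain lists $\Psi_0,\dots,\Psi_H$. An entry $(\pi,z,\hat v)\in\Psi_h$ consists of a policy, a weight $z(x_h,a_h)$, and an estimate of $v=\mathbb E_\pi[z\phi_h]$. Initially $\Psi_0$ contains (any policy, $1$, $e_1$) and the other lists are empty. Repeat the following round, aborting if a list exceeds $N=\lceil C_2d\iota\rceil$ entries.

1. Set
$$\Lambda_h=\ell^2I+\sum_{\Psi_h}\hat v\hat v^\top,\qquad \Gamma_h=\sigma^2I+\sum_{\Psi_h}\hat v\hat v^\top,\qquad R_h(x)=\max_a\|\phi_h(x,a)\|_{\Lambda_h^{-1}}.$$
2. Let $\pi^0$ act greedily at each step for a fresh $\xi_h\sim\mathcal N(0,\sigma^2\Lambda_h^{-1})$.
3. For each $t\ge1$ and $u\in U_t=\{\pm\sigma\Gamma_t^{-1/2}e_i:i\le d\}$, build a greedy policy $\pi^{t,u}$. Set $\theta_t=u$ and $\theta_h=0$ for $h>t$. For $h=t-1,\dots,1$:
   - For each $(\pi,z,\hat v)\in\Psi_h$, run a batch of $\pi\circ_h\pi^{t,u}$ and let $\hat y$ be the average of $z\langle\phi_t,u\rangle$.
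   - Set $\theta_h=\Lambda_h^{-1}\sum_{\Psi_h}\hat v\hat y$.
4. Let $\Pi_{\rm test}$ consist of $\Pi_0$ and all $\pi\circ_h\pi'$, where $\pi$ is a policy in $\Psi_h$ and $\pi'$ is $\pi^0$ or some $\pi^{t,u}$. For each $\pi\in\Pi_{\rm test}$ and $t\ge1$:
   - Let $\tilde\pi$ follow $\pi$, except that at step $t$ it takes an action attaining $R_t$.
   - Run a batch of $\tilde\pi$. For each $i$, let $\hat q_i$ be the average of $|s_i|^p$, where $s_i=\langle\phi_t,\Lambda_t^{-1/2}e_i\rangle$.
   - If some $\hat q_i>16$, the test fails. Set $z=\mathrm{sign}(s_i)$ if $p=1$, and $z=s_i/(2\sqrt{\hat q_i})$ if $p=2$. Average $z\phi_t$ over a new batch of $\tilde\pi$ to get $\hat v$. Append $(\tilde\pi,z,\hat v)$ to $\Psi_t$ and start a new round.
5. If no test fails, return the lists.

**Algorithm 2: Exploration.** Run Cover$(1,\emptyset)$ and let $\Pi_1$ be the set of policies in its lists. Run Cover$(2,\Pi_1)$. For each entry of the second call, store one further batch of its policy.

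The planner uses only the second call. For an entry of $\Psi_t$ with $t<H$, let $\hat c(\theta)$ be the average of $z\,\psi_{t+1}(x_{t+1},\theta)$ over its stored batch.

**Algorithm 3: Planning.** For $h=H,\dots,1$, minimize over $(w_h,\dots,w_H)$ the quadratic
$$J_h(w)=\sum_{t=h}^H\Big[\sigma_2^2\|w_t\|^2+\sum_{\Psi_t}\big(\langle\hat v,w_t-\theta_t^r\rangle-\langle\hat c(\theta_{t+1}),w_{t+1}\rangle\big)^2\Big],$$
where the last inner product is $0$ for $t=H$. Let $\theta_h$ be the minimizing $w_h$, rounded to the grid $n^{-1}\mathbb Z^d$. Return the greedy policy $\hat\pi$ for $(\theta_h)$.

## 4 THEORETIC RESULTS

### 4.1 Upper and Lower Bounds

**Theorem 1 (An upper bound).** *Under Assumptions 1 and 2, Algorithm 2 uses at most $K$ episodes. With probability at least $1-\delta$, simultaneously for all linear rewards, the output of Algorithm 3 satisfies*
$$V^*-V^{\hat\pi}\lesssim L^{110}\inf_{0<\tau\le1}\Big\{\tau\mu_r(\tau)+\frac1{\tau K}\Big\}.$$
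*In particular, the error is $\lesssim L^{110}/\sqrt K$ for every linear reward, and $\lesssim L^{110}/(\rho K)$ for every linear reward with gap $\rho$. Both algorithms use $\mathrm{poly}(d,H,A,K)$ real-arithmetic and matrix operations, feature evaluations and Gaussian draws.*

For the lower bound, let $\mathcal T_hf(x,a)=\mathbb E[\max_{a'}f(x_{h+1},a')\mid x_h=x,a_h=a]$. Call classes $(\mathcal F_h)$ *complete* for reward classes $(\mathcal R_h)$ if $0\in\mathcal F_h$ and
$$\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h,\qquad \mathcal T_h(\mathcal F_{h+1}+\mathcal R_{h+1})\subseteq\mathcal F_h,\qquad \mathcal T_h(\mathcal F_{h+1}-\mathcal F_{h+1})\subseteq\mathcal F_h-\mathcal F_h.$$
Closure conditions of this kind, with a bounded Bellman eluder dimension, give reward-free exploration at rate $1/\epsilon^2$ (Chen et al., 2022).

**Theorem 2 (A lower bound for nonlinear classes).** *Let $H\ge3$ and $0<\epsilon\le1/10$. There is a family of four-action MDPs with common classes satisfying $|\mathcal F_h|\le3H$ and $|\mathcal R_h|\le4$. In every member, $(\mathcal F_h)$ is complete and every reward has gap $1/4$. Moreover:*

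1. *An unsupervised algorithm that is $\epsilon$-optimal with probability $2/3$, for each member and each fixed reward, needs $K\gtrsim\min\{\epsilon^{-2},4^H\}$ episodes.*
2. *An algorithm that sees the reward in advance finds an optimal policy with probability $1-\delta$ in $O(\epsilon^{-1}\log(2/\delta))$ episodes.*

**Remark 1.** Tabular MDPs satisfy our assumptions with one-hot features and $B=\sqrt d$. Theorem 2 of Wu, Braverman and Yang (2022) gives a tabular lower bound of $\Omega(H^2SA/(\rho\epsilon))$ episodes with $S$ states, for small $\rho$ and $\epsilon<\rho$. So the rate $1/(\rho K)$ is optimal up to logarithms. Under a margin condition $\mu_r(\tau)\lesssim\tau^\alpha$, Theorem 1 gives the rate $K^{-(1+\alpha)/(2+\alpha)}$ without knowledge of $\alpha$.

**Remark 2.** Theorem 1 cannot be proved by making the maximal expected bonus small. Take a deterministic binary tree with feature $1$ before step $H$. Let one secret leaf behave as the first action of our example, and let all other leaves behave as the second. The assumptions hold with $d=B=1$.

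Set $q=K^{-1/2}$ and $K\le2^{H-2}$. For every algorithm, some secret leaf is missed with probability at least $1/2$. The ridge covariance at step $H$ is then $1+Kq^2=2$. The elliptical bonus at the rare state is therefore a constant, and a policy reaches that state with probability $K^{-1/2}$. Clipping small bonuses does not change this.

**Proof Sketch of Theorem 1.** The main step shows that multi-step backups have polynomially bounded norm in the geometry $\Gamma$. The obstacle is circular. Policy search is accurate only against well-covered policies, and coverage is obtained by policy search.

We break the circle using perturbed greedy policies. Their expected width at the fine scale is controlled by a Bregman divergence. This divergence has a linear backup, and its size is bounded independently of the perturbation. Coverage at the coarse scale therefore controls it. In turn, policy search gives coarse coverage up to a polynomial times $\kappa$ times the fine width. For small $\kappa$, the two inequalities close.

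For $p=2$, this stability gives $\mathbb Eg_h^2\lesssim\mathrm{poly}(L)/K$ under the policies in $\Pi_1$, where $g_h(x)=\mathrm{gap}_h(x,\hat\pi_h(x))$. For $p=1$, it transfers the mean of any *nonnegative* function with a linear backup from $\Pi_1$ to every policy, with additive error $\mathrm{poly}(L)/K$. The bonus need not be such a function, but $g_h$ is. So we apply $g_h\le g_h^2/\rho$ first and change the measure afterwards. Appendix A has the details.

**Proof Sketch of Theorem 2.** A secret leaf leads with probability $\Theta(\epsilon)$ to a state where an unknown sign decides the best action. At all other leaves, the sign has an effect of size $\Theta(\epsilon)$, and only on clearly sub-optimal actions. The two effects have equal backups, so the class reveals nothing about the leaf. A supervised agent is led there by the reward, while an unsupervised agent must detect the weak effect. See Appendix B.

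### 4.2 Comparison with Supervised RL

By Theorem 2, seeing the reward can change the exponent of $\epsilon$ for a complete class. By Theorem 1, the rate $1/\epsilon$ needs no supervision when the class is linear. Visible rewards also let the agent restrict exploration to states where its action is uncertain.

**Theorem 3 (Polylogarithmic regret).** *Suppose Assumptions 1 and 2 hold, and the agent observes the values of an unknown linear reward with a known gap $\rho$. There is a polynomial-time algorithm whose expected regret over $K$ episodes is at most $\mathrm{poly}(d,H,B,\log(K/\rho))/\rho^2$.*

The proof is in Appendix C.

## 5 ADDITIONAL DISCUSSIONS

**The Polynomial Factors.** We have not optimized the exponent $110$, and the algorithm is not practical as stated. Our results determine the dependence on $\rho$ and $\epsilon$ for unsupervised exploration. The best dependence on $d$, $H$ and $B$ is left open, as is improving $1/\rho^2$ to $1/\rho$ in Theorem 3.

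**The Role of Linearity.** In Theorem 2, backups of the two hypotheses and of their differences are constant. The backup of their *sum* identifies the secret leaf. A linear class must contain that backup, which is why the construction does not contradict Theorem 1.

**Misspecification.** We use exact completeness. We do not know how much inherent Bellman error the fast rate can tolerate.

## 6 RELATED WORKS

**RL with Gap Dependence.** The closest result is the tabular theorem of Wu, Braverman and Yang (2022), whose algorithm takes $\rho$ as an input. Logarithmic regret is known for tabular and linear MDPs (Simchowitz and Jamieson, 2019; He et al., 2021). Papini et al. (2021) obtain constant regret under Bellman completeness with an additional spanning condition on the optimal features. Turning squared error into a fast rate through a margin is a standard idea (Audibert and Tsybakov, 2007), used for offline RL by Hu et al. (2021).

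**Unsupervised RL in the Worst Case.** Rates of order $1/\epsilon^2$ are known for tabular MDPs (Jin et al., 2020; Ridel and Cohen, 2026), linear MDPs (Wagenmaker et al., 2022) and nonlinear classes (Chen et al., 2022). The last work covers linear completeness without computational efficiency. Zanette et al. (2020b) give an efficient algorithm under an explorability condition.

**Linear Bellman Completeness.** Zanette et al. (2020a) established statistical tractability. Efficient algorithms followed for constantly many actions (Golowich and Moitra, 2024a) and for deterministic transitions (Wu et al., 2025; Mhammedi et al., 2026). Fan (2026) handles stochastic transitions and finite action sets at rate $1/\epsilon^2$, also using linear exploration rewards and approximate policy search. We claim no novelty for polynomial-time learning at that rate.

**Techniques.** The linearity of greedy backups and the use of Gaussian widths come from Golowich and Moitra (2024a). Our divergence is related to their truncated linear bonus, and its analysis follows Abernethy et al. (2014). Step 3 of Algorithm 1 is the policy search of Bagnell et al. (2003), and the lists resemble the spanners of Mhammedi et al. (2023). Fitting all steps jointly follows Zanette et al. (2021) and Golowich and Moitra (2024b). Theorem 3 uses boosting by filtering (Schapire, 1990).

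## 7 CONCLUSION

A gap gives a quadratic saving in unsupervised exploration under linear Bellman completeness, in polynomial time and without knowledge of the gap. The saving comes from covering nonnegative functions with linear backups, which is possible even when rare states cannot be found. For nonlinear complete classes, the same saving can require supervision.

## A PROOF OF THE UPPER BOUND (THEOREM 1)

**Preliminaries.** A bounded function $g$ of the step-$h$ state is *Bellman-linear* if $\mathbb E[g(x_h)\mid x_{h-1},a_{h-1}]$ is linear.

**Lemma 1 (Linear backups).** *Bellman-linear functions form a vector space. It is closed under uniformly bounded pointwise limits, and under averaging over a random parameter when the sup-norm is integrable. It contains $m_h(\cdot,\theta)$ and $\langle\psi_h(\cdot,\theta),v\rangle$ for all $\theta,v$.*

*Proof.* A function is linear exactly when it respects every finite linear relation among the feature vectors. Such relations survive sums, limits and averages. Assumption 1 covers $m_h$. For $\psi_h$, put $\theta_s=\theta+\sum_{i\le d}s^ie_i$. For each $x$ and all small $s>0$, the vector $\psi_h(x,\theta)$ is maximizing for both $\theta_s$ and $\theta_s+s^{d+1}v$. Hence
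$$\langle\psi_h(x,\theta),v\rangle=\lim_{s\downarrow0}\frac{m_h(x,\theta_s+s^{d+1}v)-m_h(x,\theta_s)}{s^{d+1}},$$
and the quotients are bounded by $\|v\|$. ∎

Thus, for a greedy policy $\pi$ and $h<t$, the function $\mathbb E_\pi[\langle\phi_t,u\rangle\mid x_h,a_h]$ is linear. Denote its coefficient by $M^\pi_{h,t}u$, and set $M^\pi_{h,h}=I$. These are linear operators of norm at most $B$, and $M^\pi_{h,t}=M^\pi_{h,h+1}M^\pi_{h+1,t}$.

For $\xi\sim\mathcal N(0,\sigma^2\Lambda_h^{-1})$, define
$$\bar m_h(x,\theta)=\mathbb E\,m_h(x,\theta+\xi),\qquad \bar\psi_h(x,\theta)=\mathbb E\,\psi_h(x,\theta+\xi).$$
Define also the width and the divergence
$$W_h(x)=\bar m_h(x,0),\qquad D_h(x,\theta)=W_h(x)-\bar m_h(x,\theta)+\langle\theta,\bar\psi_h(x,\theta)\rangle.$$
By Lemma 1, $W_h$, $D_h(\cdot,\theta)$ and the coordinates of $\bar\psi_h(\cdot,\theta)$ are Bellman-linear.

**Lemma 2 (Gaussian smoothing).** *Suppress $h$ and $x$. For all $\theta$ and $v$:*

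1. $0\le W\le\sigma\sqrt d\,R$ *and* $m(v)+m(-v)\le3W\|v\|_\Lambda/\sigma$.
2. $0\le D(\theta)\le\min\{W,2\|\theta\|\}$ *and* $0\le m(\theta)-\langle\theta,\bar\psi(\theta)\rangle\le W$.
3. $\langle v,\bar\psi(\theta)-\bar\psi(0)\rangle\le D(\theta)+W\|v\|_\Lambda^2/(2\sigma^2)$.

*Proof.* We have $W\le R\,\mathbb E\|\xi\|_\Lambda\le\sigma\sqrt dR$. If $\|v\|_\Lambda=\sigma$, then $\zeta=v^\top\Lambda\xi/\sigma^2$ is standard normal and $\mathbb E[\xi\mid\zeta]=\zeta v$. Jensen's inequality gives
$$W\ge\mathbb E\,m(\zeta v)=\mathbb E[\zeta^+]\,(m(v)+m(-v))\ge\tfrac13(m(v)+m(-v))\ge0.$$
This proves part 1.

The function $\bar m$ is smooth and convex with gradient $\bar\psi$. Convexity gives $0\le D(\theta)\le\langle\theta,\bar\psi(\theta)-\bar\psi(0)\rangle\le2\|\theta\|$. Since $m\le\bar m$, we also have $0\le m(\theta)-\langle\theta,\bar\psi(\theta)\rangle\le W-D(\theta)$. This proves part 2.

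For $\|v\|_\Lambda=\sigma$, differentiating the Gaussian density gives
$$v^\top\nabla^2\bar m(\theta)v=\mathbb E\langle\zeta v,\psi(\theta+\xi)\rangle\le\mathbb E\,m(\zeta v)\le W.$$
Hence, for every $v$,
$$\bar m(\theta)+\langle\bar\psi(\theta),v-\theta\rangle\le\bar m(v)\le W+\langle\bar\psi(0),v\rangle+W\|v\|_\Lambda^2/(2\sigma^2).$$
Rearranging proves part 3. ∎

**Exploration Phase.** Each call has $O(HN)=O(L)$ rounds. A round uses $O(L^2)$ batches in step 3 and $O(L^3)$ batches in step 4. So $K$ episodes suffice when $C_0$ is large.

**Lemma 3 (The good event).** *With probability at least $1-\delta$, the following hold throughout Algorithm 2.*

- *(E1) Each test statistic $\hat q$ with mean $q$ satisfies $|\hat q-q|\le(q+1)/10$.*
- *(E2) Each $\hat y$ is within $\eta\big((2-p)\mathbb E|\langle\phi_t,u\rangle|+\ell\big)$ of its mean.*
- *(E3) Each entry of $\Psi_h$ satisfies $|\langle\hat v-v,w\rangle|\le d\eta\big((2-p)\mathbb E_\pi|\langle\phi_h,w\rangle|+\ell\|w\|\big)$ for all $w$.*
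- *(E4) Each $\hat c(\theta)$ is within Euclidean distance $\ell_2$ of its mean, for all grid points with $\|\theta\|\le n$.*

*Proof.* Condition on the history before a batch, and suppose (E1) has held so far. If $p=1$, every weight has $|z|\le1$. If $p=2$, every weight has $\mathbb E_\pi z^2\le1$ and $|z|\le1/\ell$.

Let $\lambda=Cd\iota$ for a large constant $C$. Taking $C_1$ large makes $\lambda/n$ a small multiple of $\eta^2\ell^p$. For any variable with $|y|\le Y$, Bernstein's inequality bounds the error of the average of $zy$, with failure probability $2e^{-\lambda}$, by
$$O\Big(\sqrt{Y\,\mathbb E|y|\,\lambda/n}+Y\lambda/n\Big)\le\eta(\mathbb E|y|+\ell Y)\qquad(p=1),$$
$$O\Big(Y\sqrt{\lambda/n}+Y\lambda/(\ell n)\Big)\le\eta\ell Y\qquad(p=2).$$
This gives (E2). Applied to each coordinate and each of the $e^{O(d\iota)}$ grid points, it gives (E4).

The bracket in (E3) is a norm of $w$ that is fixed before the batch is drawn. By Auerbach's lemma, this norm has a basis of unit vectors in which every coordinate of $w$ is at most the norm of $w$ in absolute value. Applying the scalar bound to these $d$ vectors gives (E3).

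Finally, $|s_i|^p\in[0,\ell^{-p}]$, so Bernstein's inequality gives $|\hat q-q|\le\eta(q+1)$. A union bound over the first estimate to fail completes the proof. ∎

From now on we work on this event. For a function $f$ at step $h$, let $|f|_h$ be the largest $L_p$ norm of $f(x_h,a_h)$ under a policy in $\Psi_h$. It is zero if the list is empty.

**Lemma 4 (Termination).** *Neither call aborts. In its last round, for all $\pi\in\Pi_{\rm test}$, all steps and all $w$,*
$$\|R_t(x_t)\|_{L_p(\pi)}\le18d,\tag{1}$$
$$\|w\|_{\Lambda_h}\lesssim\sqrt N\big(|\langle\phi_h,w\rangle|_h+\ell\|w\|\big),\qquad \|w\|_{\Gamma_h}\lesssim\sqrt N\big(|\langle\phi_h,w\rangle|_h+\sigma\|w\|\big).\tag{2}$$

*Proof.* Suppose a test fails in direction $u=\Lambda_t^{-1/2}e_i$, and note that $\ell\|u\|\le1$. By (E1), $q>14$ and $\hat q\le1.11q$. If $p=1$, (E3) gives $\langle\hat v,u\rangle\ge q-(q+1)/10\ge1$. If $p=2$, it gives $\langle\hat v,u\rangle\ge q/(2\sqrt{\hat q})-1/10\ge1$. So $\|\hat v\|_{\Lambda_t^{-1}}\ge1$, and the new entry at least doubles $\det\Lambda_t$.

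Also $\|\hat v\|\le2$. A list of length $k$ therefore satisfies $2^k\le(1+4k/(d\ell^2))^d$. As $\ell\ge1/n$, this forces $k\lesssim d\iota$, so there is no abort for large $C_2$.

In a passed test, (E1) gives $\mathbb E|s_i|^p\le18$. Since $R_t\le\sum_i|s_i|$, this proves (1) for $t\ge1$. At step $0$ we have $R_0\le1$. Hölder's inequality and (E3) give $|\langle\hat v,w\rangle|\le2|\langle\phi_h,w\rangle|_h+\ell\|w\|$ for every entry, which implies (2). ∎

**Lemma 5 (Stability).** *In the last round of either call, there is $G\lesssim L^{11}$ such that for all $0\le h<t\le H$:*

1. $\|M^\pi_{h,t}u\|_{\Gamma_h}\le G\|u\|_{\Gamma_t}$ *for every greedy policy $\pi$ and every $u$.*
2. $\|\mathbb E_\pi[\phi_t\mid x_h=x,a_h=a]\|_{\Gamma_t^{-1}}\le G\|\phi_h(x,a)\|_{\Gamma_h^{-1}}$ *for every policy $\pi$ and every $(x,a)$.*

*Proof.* Fix $(h,x,a)$ and write $\mathbf E_\pi$ for expectation conditional on $(x_h,a_h)=(x,a)$. Define
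$$X(\pi)=\max_{t>h}\|\mathbf E_\pi\phi_t\|_{\Gamma_t^{-1}},\qquad Z(\pi)=\frac1\sigma\sum_{t>h}\mathbf E_\pi W_t(x_t),$$
$$Y=\|\phi_h(x,a)\|_{\Gamma_h^{-1}}+\sum_{t>h}\Big(\mathbf E_{\pi^0}R_t+\sum_{u\in U_t}\mathbf E_{\pi^{t,u}}R_t\Big).$$
View $Y$ as a function of $(x,a)$. Then (1) and the inequalities of Jensen and Minkowski give $|Y|_h\lesssim Hd^2$. The hidden constants in Steps 1 and 2 do not depend on $c_0$.

*Step 1: fine width controls coarse coverage.* Fix $t>h$ and $u\in U_t$, so that $\|u\|\le1$ and $\|u\|_{\Lambda_t}\le\sigma$. Let $(\theta_j)$ be the parameters of $\pi^{t,u}$, and put $w_j=M_{j,t}^{\pi^{t,u}}u$.

Let $1\le j<t$. By (1), $\langle\phi_t,u\rangle$ has $L_p$ norm $O(d\sigma)$ under each policy used to compute $\theta_j$. Hence $|\langle\phi_j,w_j\rangle|_j\lesssim d\sigma$. The mean of $\hat y$ is $\langle v,w_j\rangle$, so (E2) and (E3) give
$$|\hat y-\langle\hat v,w_j\rangle|\lesssim d^2\eta\sigma+B\ell\lesssim B\ell.$$
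Since $\theta_j-w_j=\Lambda_j^{-1}\big(\sum_{\Psi_j}\hat v(\hat y-\langle\hat v,w_j\rangle)-\ell^2w_j\big)$, we obtain $\|\theta_j-w_j\|_{\Lambda_j}\lesssim\sqrt NB\ell$. This also holds for $j=t$, where $\theta_t=w_t$.

For any policy $\pi$, telescoping and greediness give
$$\langle u,\mathbf E_\pi\phi_t-\mathbf E_{\pi^{t,u}}\phi_t\rangle=\sum_{j=h+1}^t\mathbf E_\pi\langle w_j,\phi_j-\psi_j(x_j,\theta_j)\rangle\le\sum_{j=h+1}^t\mathbf E_\pi\langle w_j-\theta_j,\phi_j-\psi_j(x_j,\theta_j)\rangle.$$
By Lemma 2(1), the right side is $\lesssim\sqrt NB\ell\,Z(\pi)$. Also $\langle u,\mathbf E_{\pi^{t,u}}\phi_t\rangle\le\sigma Y$. Ranging over $u\in U_t$ and using $\sqrt{dN}B\lesssim L$, we get
$$X(\pi)\lesssim L\big(Y+\kappa Z(\pi)\big).\tag{3}$$

*Step 2: coarse coverage controls fine width.* Now let $(\theta_t)$ be any sequence with $\|\theta_t\|\le B$. Let $\pi_\theta$ act greedily for $\theta_t+\xi_t$, with fresh noise as in $\pi^0$.

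By Lemma 1, the function $\mathbb E_{\pi^0}[\sum_{j>t}W_j\mid x_t,a_t]$ is linear. Let $\omega_t$ be its coefficient. Since $R_j\le1/\ell$, we have $\ell\|\omega_t\|\le BH\sqrt d\,\sigma$. By (1), $|\langle\phi_t,\omega_t\rangle|_t\lesssim Hd^{3/2}\sigma$. So (2) gives $\|\omega_t\|_{\Lambda_t}\le\beta\sigma$ for some $1\le\beta\lesssim L^2$.

Apply the performance difference identity to the rewards $W_t$, and then Lemma 2(3) with $v=\omega_t/\beta^2$:
$$\sigma\big(Z(\pi_\theta)-Z(\pi^0)\big)=\sum_{t>h}\mathbf E_{\pi_\theta}\langle\omega_t,\bar\psi_t(x_t,\theta_t)-\bar\psi_t(x_t,0)\rangle\le\frac\sigma2Z(\pi_\theta)+\beta^2\sum_{t>h}\mathbf E_{\pi_\theta}D_t(x_t,\theta_t).\tag{4}$$

Let $\gamma_{t-1}$ be the coefficient of the backup of $D_t(\cdot,\theta_t)$. From $0\le D_t\le2B$ we get $\|\gamma_{t-1}\|\le2B^2$. From $D_t\le W_t$ and (1) we get $|\langle\phi_{t-1},\gamma_{t-1}\rangle|_{t-1}\lesssim d^{3/2}\sigma$. So (2) gives $\|\gamma_{t-1}\|_{\Gamma_{t-1}}\lesssim L^2\sigma$, and
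$$\mathbf E_{\pi_\theta}D_t=\langle\mathbf E_{\pi_\theta}\phi_{t-1},\gamma_{t-1}\rangle\lesssim L^2\sigma\big(X(\pi_\theta)+Y\big).$$
The term $Y$ covers the case $t-1=h$. Insert this in (4) and use $Z(\pi^0)\le\sqrt dY$:
$$Z(\pi_\theta)\lesssim L^7\big(X(\pi_\theta)+Y\big).\tag{5}$$

*Step 3: closing the inequalities.* By (3) and (5), $Z(\pi_\theta)\le CL^8(Y+\kappa Z(\pi_\theta))$ for an absolute constant $C$. The quantity $Z(\pi_\theta)$ is finite. Choosing $c_0\le1/(2C)$ gives
$$Z(\pi_\theta)+X(\pi_\theta)\lesssim L^8Y.\tag{6}$$

*Step 4: arbitrary policies.* Let $\|u\|_{\Gamma_t}=\sigma$, so that $\|u\|\le1$. Consider the task whose only reward is $\langle\phi_t,u\rangle$. Its optimal $Q$-functions are linear and bounded by $1$. They therefore have parameters $(\theta_j)$ of norm at most $B$.

By Lemma 2(2), $\pi_\theta$ loses at most $W_j$ at step $j$ of this task. So (6) gives, for every policy $\pi$,
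$$\langle u,\mathbf E_\pi\phi_t\rangle\le\sigma X(\pi_\theta)+\sigma Z(\pi_\theta)\lesssim L^8\sigma Y.$$
The same holds for $-u$. For greedy $\pi$, the left side is $\langle\phi_h(x,a),M^\pi_{h,t}u\rangle$. Hence (2) gives
$$\|M^\pi_{h,t}u\|_{\Gamma_h}\lesssim\sqrt N\,(L^8\sigma Hd^2+\sigma B)\lesssim L^{11}\sigma.$$
This is part 1. Part 2 follows by duality, because for each $u$ a greedy policy maximizes $\langle u,\mathbf E_\pi\phi_t\rangle$. ∎

The parameter choices give $\sigma_1\lesssim L^{29}/n$ and $\sigma_2^2\lesssim L^{37}/n$.

**Lemma 6 (Change of measure).** *For every nonnegative Bellman-linear $g$ at step $h\ge1$ and every policy $\pi$,*
$$\mathbb E_\pi g(x_h)\lesssim L^{12}\Big(\max_{\pi'\in\Pi_1}\mathbb E_{\pi'}g(x_h)+\sigma_1B\|g\|_\infty\Big).$$

*Proof.* Use the call with $p=1$, and let $w$ be the coefficient of the backup of $g$. Since $\|\phi_0\|_{\Gamma_0^{-1}}\le1$, Lemma 5(2) gives $\mathbb E_\pi g=\langle\mathbb E_\pi\phi_{h-1},w\rangle\lesssim L^{11}\|w\|_{\Gamma_{h-1}}$. The backup is nonnegative, so its $L_1$ norm under $\pi'$ equals $\mathbb E_{\pi'}g$. Now apply (2). ∎

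**Planning Phase.** In the next lemma, all quantities refer to the call with $p=2$.

**Lemma 7 (Pointwise accuracy).** *For every linear reward, every $h\ge1$ and every $x$,*
$$\mathrm{gap}_h(x,\hat\pi_h(x))\lesssim L^{27}\sigma R_h(x).$$
*This remains true if each number $\langle\hat v,\theta_t^r\rangle$ in Algorithm 3 is perturbed by $O(B\ell)$.*

*Proof.* Proceed backwards in $h$, assuming $\|\theta_t\|\le n$ for $t>h$. Write $M_t=M^{\hat\pi}_{t,t+1}$ and $M_H=0$. For a fixed parameter $\theta_{t+1}$, the mean of $\langle\hat c(\theta_{t+1}),w\rangle$ is $\langle v,M_tw\rangle$. So (E3) and (E4) give, for $h\le t<H$ and all $w$,
$$|\langle\hat c(\theta_{t+1}),w\rangle-\langle\hat v,M_tw\rangle|\le2B\ell\|w\|.\tag{7}$$

Define $w_t^\circ=\theta_t^r+M_tw_{t+1}^\circ$. Then $Q_t^{\hat\pi}=\langle\phi_t,w_t^\circ\rangle$ and $\|w_t^\circ\|\le2BH$. By (7),
$$J_h(w^\circ)\lesssim H\big(\sigma^2B^2H^2+NB^4H^2\ell^2\big)\lesssim L^3\sigma^2.$$
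The minimizer $\hat w$ satisfies the same bound, so $\|\hat w_t\|\lesssim L^{3/2}$. Since $\ell_1\le1$ implies $n\ge C_1L^{16}$, we get $\|\theta_h\|\le n$, which continues the induction.

Put $b_t=\hat w_t-\theta_t^r-M_t\hat w_{t+1}$. Then $\|b_t\|\lesssim L^{5/2}$. By (7), each $\langle\hat v,b_t\rangle$ is within $O(BL^{3/2}\ell)$ of the corresponding residual in $J_h(\hat w)$. Hence $\|b_t\|_{\Gamma_t}\lesssim L^3\sigma$. Perturbations of size $O(B\ell)$ change neither this bound nor the bound on $J_h(w^\circ)$.

Unrolling gives $\hat w_h-w_h^\circ=\sum_{t\ge h}M^{\hat\pi}_{h,t}b_t$. Rounding adds at most $(\sigma+2\sqrt N)\sqrt d/n\lesssim L\sigma$ in the $\Gamma_h$-norm. So Lemma 5(1) gives
$$\|\theta_h-w_h^\circ\|_{\Gamma_h}\lesssim L^{15}\sigma.\tag{8}$$

Let $\pi^*$ be optimal, and condition on $(x_h,a_h)=(x,a)$. The performance difference identity and greediness give
$$0\le(Q_h^*-Q_h^{\hat\pi})(x,a)\le\sum_{t>h}\big\langle w_t^\circ-\theta_t,\ \mathbf E_{\pi^*}\phi_t-\mathbf E_{\pi^*\circ_{t-1}\hat\pi}\phi_t\big\rangle.$$
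By (8) and Lemma 5(2), this is $\lesssim L^{27}\sigma\|\phi_h(x,a)\|_{\Gamma_h^{-1}}$. Using (8) again and $\Gamma_h\succeq\Lambda_h$, we get $|\langle\phi_h(x,a),\theta_h\rangle-Q_h^*(x,a)|\lesssim L^{27}\sigma R_h(x)$ for every $a$. The greedy action loses at most twice this amount. ∎

*Proof of Theorem 1.* Fix any linear reward and write $Q_h^*=\langle\phi_h,\theta_h^*\rangle$. The function
$$g_h(x)=\mathrm{gap}_h(x,\hat\pi_h(x))=m_h(x,\theta_h^*)-\langle\theta_h^*,\psi_h(x,\theta_h)\rangle$$
takes values in $[0,2H]$, and it is Bellman-linear by Lemma 1.

Every $\pi'\in\Pi_1$ is tested in the second call. So Lemma 7 and (1) give $\mathbb E_{\pi'}g_h^2\lesssim L^{54}\sigma_2^2d^2\lesssim L^{93}/n$. For $\tau\in(0,1]$ we have $g_h\le\tau\mathbf 1\{0<g_h<\tau\}+g_h^2/\tau$, and therefore
$$\mathbb E_{\pi'}g_h\lesssim\tau\mu_r(\tau)+\frac{L^{93}}{\tau n}.$$
Lemma 6 now gives
$$V^*-V^{\hat\pi}=\sum_{h=1}^H\mathbb E_{\hat\pi}g_h(x_h)\lesssim L^{13}\Big(\tau\mu_r(\tau)+\frac{L^{93}}{\tau n}+\frac{L^{30}}n\Big).$$
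Since $1/n\lesssim L^4/K$, the main bound follows. The good event does not depend on the reward. The two special cases follow by taking $\tau=K^{-1/2}$ and $\tau=\rho$.

For the running time, each stored policy has a description of size $O(Hd^2)$. Every operation is an enumeration over actions, an average over a batch, or a matrix computation in dimension at most $dH$. ∎

## B PROOF OF THE LOWER BOUND (THEOREM 2)

**Construction.** Let $q=5\epsilon\le1/2$ and $\mathcal A=\{+1,-1,\mathsf{safe},\mathsf{null}\}$. An instance is indexed by $b\in\mathcal A^{H-2}$ and $s\in\{\pm1\}$. At steps $1,\dots,H-2$, the state is the list of previous actions. If the first $H-2$ actions equal $b$, the next state is *rare* with probability $q$ and *plain* otherwise. Every other sequence leads to *decoy*. At step $H$ the state is *win* or *lose*. The winning probability $f^s(x,a)$ from step $H-1$ is:

| State | $a=\pm1$ | $\mathsf{safe}$ | $\mathsf{null}$ |
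|---|---|---|---|
| rare | $1/2+as/4$ | $0$ | $0$ |
| plain | $1/4$ | $3/4$ | $0$ |
| decoy | $1/4+asq/4$ | $3/4$ | $0$ |

For $b'\in\mathcal A^{H-2}$, the reward $r^{b'}$ is $\mathbf 1\{a=b'_h\}$ at steps $h\le H-2$, zero at step $H-1$, and $\mathbf 1\{\text{win}\}$ at step $H$. All three states in the table have optimal value $3/4$. So nonzero gaps equal $1$ in the tree and are at least $1/4$ at step $H-1$.

**Completeness.** Take $\mathcal F_H=\{0\}$ and $\mathcal F_{H-1}=\{0,f^+,f^-\}$. For $h\le H-2$, let $\mathcal F_h$ consist of the constants $j+c$, with $j\in\{0,\dots,H-2-h\}$ and $c\in\{0,q/2,3/4\}$.

The backup of the final reward is $f^s$. The backups of $f^\pm$ equal $3/4$, and those of $-f^\pm$ equal $0$. The maximum over actions of $\pm(f^+-f^-)$ is $1/2$ at rare, $0$ at plain and $q/2$ at decoy. Its backup is therefore $q/2$ everywhere. At earlier steps, a backup preserves a constant, or adds $1$ to it when a reward is included. So the class is complete in every instance.

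**Unsupervised Agents.** Draw $(b,s)$ uniformly and fix the reward $r^b$. Consider a policy that follows $b$ with probability $\alpha$, and then plays $a$ at rare with probability $\beta_a$. These probabilities do not depend on $s$. Its sub-optimality is at least $1-\alpha+\alpha q(1-\beta_s)/2$. The sum over both signs is at least $q/2>2\epsilon$. So, given $b$, an $\epsilon$-optimal policy determines $s$.

Couple the exploration with a reference MDP that has the same $s$, but in which every sequence leads to decoy. The reference run is independent of $b$, so the two runs differ with probability at most $K4^{2-H}$.

In the reference MDP, each episode contributes at most $3q^2$ to the KL divergence between the two signs. This is because only Bernoulli variables with means $(1\pm q)/4$ depend on $s$. By Pinsker's inequality, the success probability is at most
$$\tfrac12+\tfrac12\sqrt{3Kq^2/2}+K4^{2-H}.$$
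For this to reach $2/3$, we need $K\gtrsim\min\{\epsilon^{-2},4^H\}$.

**Supervised Agents.** Given $r^{b'}$, follow $b'$ for $O(q^{-1}\log(2/\delta))$ episodes and play $+1$ at rare. If $b'=b$, Chernoff bounds show that the majority outcome at rare identifies $s$ with probability $1-\delta$. Output the policy that follows $b'$, plays the estimated sign at rare, and plays $\mathsf{safe}$ at plain and decoy. It is optimal if the sign is correct. It is also optimal if $b'\ne b$, since it then never reaches rare. ∎

## C POLYLOGARITHMIC REGRET FOR SUPERVISED RL (THEOREM 3)

Maintain a set of *certified* states at each step, initially empty. Each certified state has a fixed action. In every episode, play these actions until the first uncertified state, which we call an *exit*. If all certified actions are optimal, the expected regret is at most $2H$ times the expected number of exits.

**One Stage.** Freeze the certified sets. Let $\nu$ be the law of the exit step and state $(j,x_j)$, conditional on an exit. Define an auxiliary MDP that stays in a waiting state until it enters the real MDP at $(j,x_j)\sim\nu$. The waiting state has one action, zero reward and a new feature $e_{d+1}$. Real features are padded with a zero.

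This MDP satisfies both assumptions with parameters $(d+1,B+1)$. It has the same $Q^*$ as the real MDP at real states. Each real episode with an exit simulates one auxiliary episode.

On the auxiliary MDP, run Cover$(2,\emptyset)$ with budget $K_0$ and $\delta=K^{-2}$, store the batches, and run Algorithm 3. Replace each $\langle\hat v,\theta_t^r\rangle$ by the average of $z\,r_t$ over its stored batch. By (E3) and the scalar bound in the proof of Lemma 3, this is a perturbation of size $O(B\ell)$.

Lemma 7 therefore gives $\mathrm{gap}_h(x,\hat\pi_h(x))\le CL^{27}\sigma R_h(x)$ for an absolute constant $C$. Certify every previously uncertified state at which the right side is below $\rho$, with action $\hat\pi_h(x)$. That action is optimal by the gap assumption.

The policy $\pi^0$ is tested. By (1) and Markov's inequality, a draw from $\nu$ remains uncertified with probability $O(HL^{93}/(\rho^2n))$. This is at most $1/2$ for some $K_0=\mathrm{poly}(d,H,B,\log(K/\rho))/\rho^2$.

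**Counting Stages.** Let $\Phi=\mathbb E[(H+1-j)\mathbf 1\{\text{exit}\}]$, so that $\mathbb P(\text{exit})\le\Phi\le H\,\mathbb P(\text{exit})$. Couple an episode before the update with one after it, so that they agree up to the old exit. With conditional probability at least $1/2$, the new exit is later or never occurs. Each successful stage therefore multiplies $\Phi$ by at most $1-1/(2H)$.

After $T=\lceil2H\log(HK)\rceil$ stages, the exit probability is at most $1/K$. From then on, stop learning and act arbitrarily after an exit. The stages use at most $TK_0$ exits in total, whether or not they finish within $K$ episodes. Some stage fails with probability at most $T/K^2$. The expected regret is thus at most $2H(TK_0+1+T/K)$, which proves the theorem. ∎
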